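# Ensemble Moves Match Every Rounding Procedure for Metric Labeling

Claude

*Autonomous unpublished manuscript*

## Abstract

Metric labeling is usually approximated either by move-making algorithms, which solve a sequence of minimum $st$-cut problems, or by rounding a linear programming (LP) relaxation. Kumar matched three families of rounding procedures with move-making algorithms, and asked which procedures can be matched. We show that all of them can, for every semi-metric distance, if the algorithm may keep an ensemble of labelings. Given a procedure with approximation factor $F$, we obtain the multiplicative bound $(1+\varepsilon)F$ with a number of cuts that is logarithmic in the size and weight range of the graph. For $F>1$, polynomially many cuts give exactly $F$. Conversely, every move-making algorithm yields a rounding procedure with the same guarantee. We use the converse to prove lower bounds for all move-making algorithms: they approach $3$ for the truncated linear distance, and are $\Omega(\sqrt M)$ for the quadratic distance truncated at $M$.

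## 1 Introduction

In a pairwise Markov random field (MRF), each vertex of a graph takes a label, and the energy of a labeling adds up costs on vertices and edges. Metric labeling asks for a labeling of least energy when each edge cost is a weighted distance between two labels. The problem is NP-hard. Its best approximation guarantees come from randomized rounding of an LP relaxation [3, 9], whereas the methods favored in practice are move-making algorithms built on minimum $st$-cuts [2].

Move-making guarantees equal to those of rounding were first found for individual distances: the uniform metric [2], truncated convex distances [5, 14] and hierarchically well-separated trees [13]. Kumar [11], and later Kumar and Dokania [12], considered arbitrary distances and three families of procedures, namely complete, interval and hierarchical rounding. They designed a separate algorithm for each family. Other procedures, such as the Poisson couplings of Li and Anantharam [15], are not covered, and the characterization of the procedures that can be matched is posed as an open question in [11].

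We prove that one algorithm, which we call ensemble move-making, matches any given rounding procedure (Theorems 1 and 2). We also prove that no move-making algorithm improves on the best rounding procedure (Theorem 3). The two approaches therefore have the same optimal guarantee for every distance function. Like the hierarchical algorithm of [11], ours computes several labelings and gives each variable one of the labels it received. Unlike that algorithm, ours makes the final selection by calling the rounding procedure on the label frequencies. The moves can thus also be read as an approximate LP solver built from cuts.

Several ingredients have precedents. Osokin and Vetrov [18] use repeated cuts to maximize a Lagrangian dual of MRF energy minimization. Reductions from multicommodity flow to few single-commodity problems [10, 19] are similar in spirit to our logarithmic count. Our pairwise potentials are derived from the AdaGrad regret bound [4, 17]. Used directly, a regret bound loses an additive term on every edge, which gives no multiplicative bound. We instead include the growth of the regret bound in the energy of each move. Apart from a small start-up term, errors then arise only on edges cut by the comparison labeling. Our converse uses graph covers, which were applied to message passing by Vontobel and Koetter and by Ruozzi and Tatikonda [20]. It also uses the duality between rounding schemes and integrality gaps found in [7].

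## 2 Preliminaries

**Metric Labeling.** The variables $X_1,\dots,X_n$ are the vertices of a graph with edge set $\mathbf E$, where $|\mathbf E|=m\ge1$. Each edge $(a,b)$ has a fixed orientation and a weight $w_{ab}>0$. The label set is $\mathbf L=\{1,\dots,h\}$, with $h\ge2$. The distance $d$ is symmetric, vanishes on the diagonal, and otherwise lies in $[d_{\min},d_{\max}]$ with $d_{\min}>0$. We do not assume the triangle inequality. For real unary potentials $\theta_a$, the energy is
$$Q(\mathbf x)=\Theta(\mathbf x)+P(\mathbf x),\qquad \Theta(\mathbf x)=\sum_a\theta_a(x_a),\qquad P(\mathbf x)=\sum_{(a,b)\in\mathbf E}w_{ab}\,d(x_a,x_b).$$

**Multiplicative Bound.** An algorithm has multiplicative bound $B$ for $d$ if, on every instance, its output $\hat{\mathbf x}$ satisfies
$$\mathbb E\,Q(\hat{\mathbf x})\le\Theta(\mathbf x)+B\,P(\mathbf x)\qquad\text{for all }\mathbf x\in\mathbf L^n. \tag{1}$$
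In [11] this is required only for an optimal $\mathbf x$, but the analyses of complete and interval moves there never use optimality. Both our upper bounds and our lower bounds refer to (1).

**Linear Programming Relaxation.** For $u,v\in\mathbb R_{\ge0}^h$ with equal sums, let $W(u,v)$ be the minimum of $\sum_{i,j}\pi_{ij}d(i,j)$ over non-negative matrices $\pi$ with row sums $u$ and column sums $v$. After eliminating the pairwise variables, the relaxation minimizes $\sum_a\theta_a\cdot y_a+\sum_{(a,b)}w_{ab}W(y_a,y_b)$ over distributions $y_a$ on $\mathbf L$. We write $e_i$ for the point mass on label $i$.

**Rounding Procedure.** Given a finite set of distributions, a rounding procedure with approximation factor $F$ assigns a random label $R(y)$ to each member $y$, so that
$$\Pr(R(y)=i)=y(i),\qquad \mathbb E\,d(R(y),R(y'))\le F\,W(y,y') \tag{2}$$
for all members $y,y'$. This is equivalent to properties (2) and (3) of [11]: apply a procedure in that sense to the complete graph on the given set, with optimal pairwise variables. Let $F^*(d)$ be the least possible factor. It is attained, because the random assignments on each finite set form a compact set.

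**Convex Differences.** Consider $N$ integer variables in $\{0,\dots,K\}$ and a sum of $N'$ terms, each a convex function of one variable or of a difference of two. Bounds on differences are allowed. Such a sum is minimized by one minimum $st$-cut in a graph with $O(NK)$ nodes [6, 21]. The minimum can also be computed in time $O(NN'\log N\log(NK))$ without building that graph [1]. Running times count operations on real numbers.

## 3 Arbitrary Rounding and Ensemble Moves

A move adds $K$ labelings to the ensemble. We only need to know how often each variable receives each label, so the move chooses for each $X_a$ a histogram $u_a\in\mathbb Z_{\ge0}^h$ with sum $K$.

We describe a pair of histograms by a vector $\phi(u,v)$. It has a *threshold coordinate* $k$ for each $k<h$ and a *label coordinate* $\langle j\rangle$ for each $j\in\mathbf L$. Each coordinate $c$ has a range $\rho_c\ge0$:
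$$\phi_k(u,v)=\sum_{i\le k}\big(u(i)-v(i)\big),\qquad \rho_k=\max_l|d(k,l)-d(k+1,l)|,$$
$$\phi_{\langle j\rangle}(u,v)=v(j),\qquad \rho_{\langle j\rangle}=\max_{i,l}\big(d(i,l)-d(i,j)-d(j,l)\big).$$
Coordinates with $\rho_c=0$ are discarded. For a metric, these are exactly the label coordinates. The set of admissible *prices* is
$$\mathcal P=\big\{p:\ p\cdot\phi(e_i,e_j)\le d(i,j)\ \ \forall i,j;\quad |p_c|\le\rho_c\ \ \forall c;\quad p_{\langle j\rangle}\le0\ \ \forall j\big\}.$$

Each edge stores a price vector $p\in\mathcal P$ and positive *radii* $r_c$, which summarize the earlier moves at its endpoints. They define the convex functions
$$g_c(z)=p_cz+3\rho_c\Big(\sqrt{r_c^2+z^2}-r_c\Big). \tag{3}$$
For a threshold coordinate, let $\bar g_c=g_c$. For a label coordinate and an integer $s\ge0$, let $\bar g_c(s)=\min_{z\in\{0,\dots,s\}}g_c(z)$, which is convex and non-increasing. The pairwise potential of the edge is
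$$D_{ab}(u,v)=\sum_c\bar g_c(\phi_c(u,v)),$$
and the move solves
$$\min_{\mathbf u}\ \sum_a\theta_a\cdot u_a+F\sum_{(a,b)\in\mathbf E}w_{ab}D_{ab}(u_a,u_b). \tag{4}$$
Introduce the cumulative counts $U_a(k)=\sum_{i\le k}u_a(i)$, with $U_a(0)=0$ and $U_a(h)=K$. Every $u_a(i)$ and every $\phi_c(u_a,u_b)$ is a difference of two counts. Hence (4) is a convex difference problem, and one cut solves it.

---
**Algorithm 1** *The ensemble move-making algorithm.*

**input** An instance, a rounding procedure $R$ with factor $F$, and integers $K,T\ge1$.

1. On every edge, set $p=0$ and $r_c=\sqrt T$ for all $c$.
2. For $t=1,\dots,T$, obtain $\mathbf u^t$ by solving (4), and then update every edge $(a,b)$ as follows.
   - For a threshold coordinate, set $z_c=\phi_c(u_a^t,u_b^t)$. For a label coordinate, let $z_c$ be the smallest minimizer in the definition of $\bar g_c(\phi_c(u_a^t,u_b^t))$.
   - Replace each $r_c$ by $\sqrt{r_c^2+z_c^2}$.
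   - With the new radii, replace $p$ by $\operatorname{argmin}_{q\in\mathcal P}\sum_c\frac{r_c}{\rho_c}\big(q_c-p_c-\frac{\rho_cz_c}{r_c}\big)^2$.
3. Let $y_a=\frac1{KT}\sum_tu_a^t$ and $x'_a=R(y_a)$.
4. Let $\mathbf x''$ be a best labeling with $P(\mathbf x'')=0$. One cut with infinite edge capacities finds it.
5. Output whichever of $\mathbf x'$ and $\mathbf x''$ has lower energy.

---

The guarantee involves two parameters:
$$\kappa=\max_{i\ne j}\frac{\sum_c\rho_c|\phi_c(e_i,e_j)|}{d(i,j)},\qquad \Lambda=\left\lceil\frac{2h\,d_{\max}\sum_{(a,b)}w_{ab}}{d_{\min}\,w_{\min}}\right\rceil,$$
where $w_{\min}$ is the least edge weight. We always have $1\le\kappa\le hd_{\max}/d_{\min}$.

For a metric, $\rho_k=d(k,k+1)$, and $\kappa$ is the submodular distortion of [11]. Every $h$-point metric embeds in the line with distortion $O(h)$ [16], so ordering the labels along such an embedding gives $\kappa=O(h)$. The submodular distortion is the multiplicative bound of the complete move in [11]. Here it affects only the number of moves.

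**Theorem 1.** *Let $d$ be any semi-metric, and let $R$ be any rounding procedure for $d$ with approximation factor $F$. Algorithm 1 has multiplicative bound*
$$F\left(1+\frac{3\kappa\big(1+\sqrt{\ln(1+K^2)}\big)+3\Lambda/K}{\sqrt T}\right).$$
*In particular, for $0<\varepsilon\le1$ and $K=\Lambda$, it has multiplicative bound $(1+\varepsilon)F$ after $O(\kappa^2\varepsilon^{-2}\log\Lambda)$ minimum $st$-cuts.*

The factor $1+\varepsilon$ can be removed by enumerating the labels of one edge.

**Theorem 2.** *Suppose that $F>1$. Run Algorithm 1 with $K=\Lambda$ and $\varepsilon=(F-1)/(Fm)$ on the given instance, and also on each instance obtained by fixing the labels of both endpoints of one edge. Returning the best result has multiplicative bound $F$, and takes $O\big(m^3h^2\kappa^2(\tfrac F{F-1})^2\log\Lambda\big)$ cuts.*

Appendices A and B contain the proofs. The theorems cover the three families of [11], their mixtures, and procedures outside these families. For example, suppose that the labels are points of $\mathbb R^s$ and $d$ is the $q$-th power of the Euclidean distance, where $0<q<1$. The coupling of [15] has factor $10.55\,s^{q/2}/(1-q)$, and this is now also a move-making bound.

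We turn to the running time. On a connected graph, each move takes $O(nmh^2\log(nh)\log(nhK))$ time by [1]. It also needs one projection per edge, whose size depends only on $h$. Fix $d$ and $\varepsilon$, and let the ratio of the edge weights be polynomially bounded. Then Theorem 1 uses $O(\log n)$ cuts, and steps 1 and 2 take $O(nm\log^3n)$ time in total. This is within a polylogarithmic factor of the bound stated in [11] for a single complete move.

One may instead take $K=1$. Each move then selects one labeling on the original label set, and $O(\Lambda^2/\varepsilon^2)$ moves suffice.

## 4 Arbitrary Moves and Matching Rounding

A converse needs a definition of a move-making algorithm. We choose a permissive one, since this makes the converse stronger.

Each variable carries a *record*, which initially consists of $\theta_a$. Up to $k$ variables may also be given distinct marks in their records. A *move* gives every variable a vector of bits $\mathbf b_a$ of a common length, and minimizes
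$$\sum_aE_a(\mathbf b_a)+\sum_{(a,b)\in\mathbf E}E_{ab}(\mathbf b_a,\mathbf b_b). \tag{5}$$
The following conditions apply.

- Every term is submodular. Infinite values are allowed, provided that the minimum is finite.
- The function $E_a$ is determined by the record of $X_a$. The function $E_{ab}$ is determined by $w_{ab}$ and the records of $X_a$ and $X_b$.
- Each variable appends to its record its bits in the componentwise smallest minimizer. For a cut problem, this is the minimum cut with the smallest source side.

A labeling is *reachable with $k$ marks* if, after finitely many moves, each label is a function of the record of its variable. The rules that turn records into potentials and labels may be chosen in any manner, including at random or after inspecting the entire instance. A *move-making algorithm* is one whose output is always reachable with $k$ marks, for some constant $k$.

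Expansion, swap and interval moves started from a constant labeling satisfy this definition with $k=0$. So do the complete and hierarchical algorithms of [11]. So does Algorithm 1, since the prices and radii of an edge are functions of the past histograms of its endpoints. The algorithm of Theorem 2 satisfies it with $k=2$.

**Theorem 3.** *If a move-making algorithm has multiplicative bound $B$ for $d$, then some rounding procedure has approximation factor $B$ for $d$.*

Appendix C contains the proof. The theorem needs no complexity assumption, and it does not limit the number or the size of the moves. Together with Theorems 1 and 2, it gives the following characterization.

**Corollary 1.** *For every semi-metric $d$, the infimum of the multiplicative bounds of move-making algorithms equals $F^*(d)$. It is attained whenever $F^*(d)>1$.*

## 5 Limits of Rounding and Limits of Moves

By Corollary 1, lower bounds for rounding apply to all move-making algorithms. For example, some $h$-point metrics have LP integrality gap $\Omega(\log h)$ [8], and hence $F^*(d)=\Omega(\log h)$. No choice of moves can therefore improve the order of the $O(\log h)$ bound of [13].

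For the truncated linear and truncated quadratic distances, interval rounding and interval moves achieve $2+\sqrt2$ and $O(\sqrt M)$ respectively [3, 14]. We complement these guarantees with two lower bounds, which we have not found in the literature.

**Theorem 4.** *Fix an integer $M\ge1$, and let $h\to\infty$.*

1. *If $d(i,j)=\min\{|i-j|,M\}$, then $F^*(d)\ge3-1/M-o(1)$.*
2. *If $d(i,j)=\min\{(i-j)^2,M\}$, then $F^*(d)\ge M/\lceil\sqrt M\rceil-o(1)$.*

*The same lower bounds hold for the multiplicative bound of every move-making algorithm.*

Appendix D contains the proof. For $M\ge2$, the first bound exceeds the value $2$ inherited from the uniform metric [9]. The second shows that interval moves are optimal, up to a constant factor, for the truncated quadratic distance.

## 6 Discussion

Rounding and move-making have the same optimal guarantee for every distance function, and logarithmically many cuts come within a factor $1+\varepsilon$ of it. Any future improvement in the approximation factor (2) therefore transfers to move-making without a new algorithm or analysis. Our results are theoretical, and we have not evaluated the algorithm empirically.

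Two questions remain. We do not characterize the procedures that can be matched by local search on a single labeling. We also do not know whether every procedure can be matched with a number of cuts that is independent of the graph.

## Appendix A: Proof of Theorem 1

We first show that the pairwise potentials, summed over all moves, overestimate the cost $W$ of the ensemble up to a start-up term. We then compare the moves with an arbitrary labeling.

For a fixed edge, $p^t$, $g^t_c$, $\bar g_c^t$ and $D^t_{ab}$ denote the objects used in move $t$. The vectors $z^t$ and $r^t$ are those computed after that move, and $r_c^0=\sqrt T$. By construction, $|z_c^t|\le K$ and
$$D_{ab}^t(u_a^t,u_b^t)=p^t\cdot z^t+3\sum_c\rho_c\,(r_c^t-r_c^{t-1}). \tag{6}$$

**Lemma 1.** *For non-negative $u,v$ with equal sums, $W(u,v)=\max_{p\in\mathcal P}p\cdot\phi(u,v)$.*

*Proof.* If $\pi$ has marginals $u$ and $v$, then $\phi(u,v)=\sum_{i,j}\pi_{ij}\phi(e_i,e_j)$. Hence $p\cdot\phi(u,v)\le W(u,v)$ for every $p\in\mathcal P$.

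For the other direction, LP duality gives $\alpha,\beta\in\mathbb R^h$ with $\alpha_i-\beta_j\le d(i,j)$ and $\alpha\cdot u-\beta\cdot v=W(u,v)$. Replace $\alpha_i$ by $\min_l(d(i,l)+\beta_l)$, and then replace $\beta_j$ by $\max_i(\alpha_i-d(i,j))$. Both steps preserve feasibility and cannot decrease the objective. After the first step,
$$\alpha_i-\alpha_j\le\max_l\big(d(i,l)-d(j,l)\big)\qquad\text{for all }i,j.$$
It follows that $|\alpha_k-\alpha_{k+1}|\le\rho_k$, and that
$$\beta_j-\alpha_j=\max_i\big(\alpha_i-\alpha_j-d(i,j)\big)\in[0,\rho_{\langle j\rangle}].$$
Set $p_k=\alpha_k-\alpha_{k+1}$ and $p_{\langle j\rangle}=\alpha_j-\beta_j$. The latter is zero for every discarded coordinate. Summation by parts gives $p\cdot\phi(u',v')=\alpha\cdot u'-\beta\cdot v'$ whenever $u'$ and $v'$ have equal sums. Thus $p\in\mathcal P$ and $p\cdot\phi(u,v)=W(u,v)$. $\square$

The next lemma applies the diagonal AdaGrad analysis [4, 17], which we include for completeness.

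**Lemma 2.** *For every edge $(a,b)$,*
$$KT\,W(y_a,y_b)\le\sum_{t=1}^TD_{ab}^t(u_a^t,u_b^t)+6hd_{\max}\sqrt T.$$

*Proof.* Fix $p\in\mathcal P$, and let $\|q\|_{(t)}^2=\sum_cr_c^tq_c^2/\rho_c$. The price update is a projection onto the convex set $\mathcal P$ in this norm. Therefore
$$\|p^{t+1}-p\|_{(t)}^2\le\|p^t-p\|_{(t)}^2+2z^t\cdot(p^t-p)+\sum_c\rho_c\frac{(z_c^t)^2}{r_c^t}.$$
Rearranging and summing over $t$ gives
$$\sum_tz^t\cdot(p-p^t)\le\frac12\sum_t\Big(\|p^t-p\|_{(t)}^2-\|p^{t+1}-p\|_{(t)}^2\Big)+\frac12\sum_{t,c}\rho_c\frac{(z_c^t)^2}{r_c^t}.$$
The radii are non-decreasing, and $|p_c^t-p_c|\le2\rho_c$. So the first term on the right is at most
$$\frac12\sum_c\frac{(2\rho_c)^2}{\rho_c}\Big(r_c^1+\sum_{t\ge2}(r_c^t-r_c^{t-1})\Big)=2\sum_c\rho_cr_c^T.$$
Since $(z_c^t)^2=(r_c^t)^2-(r_c^{t-1})^2\le2r_c^t(r_c^t-r_c^{t-1})$, the second term is at most $\sum_c\rho_cr_c^T$. Using (6), we obtain
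$$p\cdot\sum_tz^t\le\sum_tp^t\cdot z^t+3\sum_c\rho_cr_c^T=\sum_tD_{ab}^t(u_a^t,u_b^t)+3\sqrt T\sum_c\rho_c.$$

On threshold coordinates, $z_c^t=\phi_c(u_a^t,u_b^t)$. On label coordinates, $z_c^t\le\phi_c(u_a^t,u_b^t)$ and $p_c\le0$. Hence the left side is at least $KT\,p\cdot\phi(y_a,y_b)$. To finish, maximize over $p$ using Lemma 1, and note that $\sum_c\rho_c\le2hd_{\max}$. $\square$

Let $V_t$ be the optimal value of (4) in move $t$. In the following bound, edges whose endpoints agree in $\mathbf x$ contribute nothing.

**Lemma 3.** *For every labeling $\mathbf x$ and every $t$,*
$$\frac{V_t}K\le\Theta(\mathbf x)+F\sum_{(a,b):\,x_a\ne x_b}w_{ab}\left(d(x_a,x_b)+3\sum_c\rho_c\,|\phi_c(e_{x_a},e_{x_b})|\,\frac{|z_c^t|+1}{r_c^t}\right),$$
*where $z^t$ and $r^t$ are those of the edge $(a,b)$.*

*Proof.* Let $U$ be the cumulative counts of $\mathbf u^t$, and let $U^*$ be those of the histograms $Ke_{x_a}$. Draw a single $\xi$ uniformly from $[0,1)$, and define
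$$U'_a(k)=\left\lfloor\Big(1-\frac1{2K}\Big)U_a(k)+\frac1{2K}U_a^*(k)+\xi\right\rfloor.$$
These integers are non-decreasing in $k$, start at $0$ and end at $K$. They therefore describe a feasible solution $\mathbf u'$ of (4).

For real $\sigma$ and $\tau$, the difference $\lfloor\sigma+\xi\rfloor-\lfloor\tau+\xi\rfloor$ has mean $\sigma-\tau$, and it equals either $\lfloor\sigma-\tau\rfloor$ or $\lceil\sigma-\tau\rceil$. In particular,
$$2K\,\mathbb E(u'_a-u_a^t)=Ke_{x_a}-u_a^t. \tag{7}$$

Now fix an edge and a coordinate $c$. Write
$$s=\phi_c(u_a^t,u_b^t),\qquad s'=\phi_c(u_a',u_b'),\qquad s^*=K\phi_c(e_{x_a},e_{x_b}).$$
Since $|s^*-s|\le2K$, the integer $s'$ is one step from $s$ towards $s^*$ with probability $|s^*-s|/(2K)$, and otherwise equals $s$. Let $\gamma_c$ be the slope of $\bar g_c^t$ between $s$ and that neighbor. If $s^*=s$, use the neighbor $s+1$. Convexity and $\bar g_c^t(0)=0$ imply $\gamma_cs\ge\bar g_c^t(s)$. Therefore
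$$2K\,\mathbb E\big(\bar g_c^t(s')-\bar g_c^t(s)\big)=\gamma_c(s^*-s)\le\gamma_cs^*-\bar g_c^t(s). \tag{8}$$
The objective (4) is at least $V_t$ at $\mathbf u'$. Combining this with (7) and (8) yields
$$\frac{V_t}K\le\Theta(\mathbf x)+F\sum_{(a,b)\in\mathbf E}w_{ab}\sum_c\gamma_c\,\phi_c(e_{x_a},e_{x_b}). \tag{9}$$

It remains to bound the slopes. Put $\delta_c=3\rho_c(|z_c^t|+1)/r_c^t$. For real $\zeta$ with $|\zeta|\le|z_c^t|+1$,
$$\big|(g_c^t)'(\zeta)-p_c^t\big|=\frac{3\rho_c|\zeta|}{\sqrt{(r_c^{t-1})^2+\zeta^2}}\le\frac{3\rho_c(|z_c^t|+1)}{\sqrt{(r_c^{t-1})^2+(|z_c^t|+1)^2}}\le\delta_c.$$
For a threshold coordinate we have $s=z_c^t$, and so $|\gamma_c-p_c^t|\le\delta_c$. For a label coordinate we have $\gamma_c\le0$, because $\bar g^t_c$ is non-increasing. In this case we also have
$$\gamma_c\le\bar g_c^t(s+1)-\bar g_c^t(s)\le g_c^t(z_c^t+1)-g_c^t(z_c^t)\le p_c^t+\delta_c.$$
The first inequality is convexity. The second holds because $\bar g_c^t(s)=g_c^t(z_c^t)$ and $z_c^t+1\le s+1$.

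The label coordinates of $\phi(e_{x_a},e_{x_b})$ are non-negative. If $x_a=x_b$, its threshold coordinates vanish, so the inner sum in (9) is at most $0$. Otherwise the inner sum is at most
$$p^t\cdot\phi(e_{x_a},e_{x_b})+\sum_c\delta_c|\phi_c(e_{x_a},e_{x_b})|.$$
The first term is at most $d(x_a,x_b)$, since $p^t\in\mathcal P$. $\square$

**Lemma 4.** *For every edge and coordinate,*
$$\sum_{t=1}^T\frac{|z_c^t|+1}{r_c^t}\le\sqrt T\Big(1+\sqrt{\ln(1+K^2)}\Big).$$

*Proof.* We have $(r_c^T)^2\le T+TK^2$. Using $1-1/\tau\le\ln\tau$, we get
$$\sum_t\frac{(z_c^t)^2}{(r_c^t)^2}=\sum_t\left(1-\frac{(r_c^{t-1})^2}{(r_c^t)^2}\right)\le\ln\frac{(r_c^T)^2}{(r_c^0)^2}\le\ln(1+K^2).$$
By Cauchy–Schwarz, $\sum_t|z_c^t|/r_c^t\le\sqrt{T\ln(1+K^2)}$. Finally, $r_c^t\ge\sqrt T$ implies $\sum_t1/r_c^t\le\sqrt T$. $\square$

*Proof of Theorem 1.* Fix a labeling $\mathbf x$. If $P(\mathbf x)=0$, then $Q(\mathbf x'')\le\Theta(\mathbf x)$, and (1) holds. Otherwise $P(\mathbf x)\ge w_{\min}d_{\min}$. Applying (2), then Lemma 2, and then Lemmas 3 and 4, we find
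$$\begin{aligned}
\mathbb E\,Q(\mathbf x')&\le\sum_a\theta_a\cdot y_a+F\sum_{(a,b)}w_{ab}W(y_a,y_b)\\
&\le\frac1{KT}\sum_tV_t+\frac{6Fhd_{\max}\sum_{(a,b)}w_{ab}}{K\sqrt T}\\
&\le\Theta(\mathbf x)+F\left(1+\frac{3\kappa\big(1+\sqrt{\ln(1+K^2)}\big)}{\sqrt T}\right)P(\mathbf x)+\frac{3F\Lambda}{K\sqrt T}P(\mathbf x).
\end{aligned}$$
The energy of the output is at most $Q(\mathbf x')$. $\square$

## Appendix B: Proof of Theorem 2

Fixing the labels of $X_a$ and $X_b$ turns their incident edges into unary potentials or constants. What remains is an instance with the same distance and no larger $\Lambda$. If it has no edges, step 4 solves it exactly.

Fix a labeling $\mathbf x$. If $P(\mathbf x)=0$, the run on the original instance gives (1). Otherwise choose an edge $(a,b)$ with $w_{ab}d(x_a,x_b)\ge P(\mathbf x)/m$, and consider the run that fixes its endpoints to $x_a$ and $x_b$.

Let $P_0\ge P(\mathbf x)/m$ be the part of $P(\mathbf x)$ on edges incident to $X_a$ or $X_b$. This part is unary or constant in the reduced instance. By Theorem 1, the expected energy of the run is at most
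$$\Theta(\mathbf x)+P_0+(1+\varepsilon)F\big(P(\mathbf x)-P_0\big)\le\Theta(\mathbf x)+F\,P(\mathbf x)+\Big(\varepsilon F-\frac{F-1}m\Big)P(\mathbf x).$$
The last term is zero by the choice of $\varepsilon$. There are $mh^2+1$ runs, and each uses $O(\kappa^2\varepsilon^{-2}\log\Lambda)$ cuts. $\square$

## Appendix C: Proof of Theorem 3

An *$S$-fold cover* of an instance replaces each variable $X_a$ by a *fiber* of $S$ variables with unary potential $\theta_a$. It replaces each edge $(a,b)$ by a perfect matching between the two fibers, with the same weight and orientation.

**Lemma 5.** *On a cover, every labeling that is reachable without marks is constant on each fiber.*

*Proof.* We show by induction that the records are constant on each fiber. This holds initially. If it holds before a move, then the terms of (5) on the cover are copies of the terms of a function $E$ of the form (5) on the base graph. Write $\tilde E$ for the function on the cover.

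Given bits $\tilde{\mathbf b}$ on the cover, define $\mathbf b^{(1)}\ge\dots\ge\mathbf b^{(S)}$ on the base graph as follows. A bit of $\mathbf b_a^{(s)}$ is $1$ if at least $s$ variables in the fiber of $X_a$ have that bit equal to $1$.

Consider the $S$ arguments of the copies of one term. Replacing two of them by their componentwise maximum and minimum does not increase the sum of these copies, by submodularity. Performing such replacements along a sorting network sorts every bit position. The arguments then become $\mathbf b_a^{(s)}$ for a unary term, and $(\mathbf b_a^{(s)},\mathbf b_b^{(s)})$ for a pairwise term. Hence
$$\tilde E(\tilde{\mathbf b})\ge\sum_{s=1}^SE(\mathbf b^{(s)})\ge S\min E.$$

Let $\mathbf b^\circ$ be the smallest minimizer of $E$. Copying it to the fibers attains $S\min E$. If $\tilde{\mathbf b}$ is any minimizer of $\tilde E$, then every $\mathbf b^{(s)}$ minimizes $E$. In particular $\mathbf b^{(S)}\ge\mathbf b^\circ$, so $\tilde{\mathbf b}$ dominates the copy of $\mathbf b^\circ$. This copy is therefore the smallest minimizer of $\tilde E$, and it is constant on each fiber. $\square$

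**Lemma 6.** *Suppose that a move-making algorithm has multiplicative bound $B$. Then, for every instance and all distributions $y_a$,*
$$\min_{\mathbf x}Q(\mathbf x)\le\sum_a\theta_a\cdot y_a+B\sum_{(a,b)}w_{ab}W(y_a,y_b). \tag{10}$$

*Proof.* Denote the left side by $q$ and the right side by $v$. By Lemma 1, $W$ is continuous, so we may assume that the $y_a$ are rational. Choose a rational optimal matrix $\pi^{ab}$ for each $W(y_a,y_b)$, and let $S$ be a common denominator of all these numbers.

We build an $S$-fold cover together with a labeling of it. In the fiber of $X_a$, give label $i$ to $Sy_a(i)$ variables. For each edge, choose a matching with $S\pi^{ab}_{ij}$ pairs labeled $(i,j)$. This labeling has $\Theta+BP=Sv$.

Run the algorithm on $N$ disjoint copies of the cover. At most $k$ copies contain a mark. Every move decomposes over the copies, so Lemma 5 applies to each unmarked copy. The output therefore has energy at least $Sq$ on each unmarked copy. On a marked copy it has energy at least $\tilde q$, the minimum energy of the cover, where $\tilde q\le Sq$. By (1),
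$$(N-k)Sq+k\tilde q\le NSv.$$
Dividing by $NS$ and letting $N\to\infty$ gives $q\le v$. $\square$

*Proof of Theorem 3.* Fix distinct distributions $y_1,\dots,y_n$. Let $\mathcal C$ be the convex hull of the vectors $\big((e_{x_a})_a,(d(x_a,x_b))_{a<b}\big)$ over all $\mathbf x\in\mathbf L^n$. Let
$$\mathcal T=\big\{\big((y_a)_a,(\tau_{ab})_{a<b}\big):\ \tau_{ab}\le B\,W(y_a,y_b)\big\}.$$
A point of $\mathcal C\cap\mathcal T$ provides a random labeling that satisfies (2) with factor $B$.

Suppose that the intersection is empty. Both sets are convex, $\mathcal C$ is compact and $\mathcal T$ is closed. So some linear functional $(\theta,w)$ has a minimum on $\mathcal C$ that is strictly larger than its supremum on $\mathcal T$. This supremum is finite, which forces $w\ge0$. The instance with unary potentials $\theta$, and with an edge for each positive $w_{ab}$, then violates (10). This contradicts Lemma 6. $\square$

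## Appendix D: Proof of Theorem 4

By Theorem 3, it suffices to bound the factor $F$ of an arbitrary rounding procedure. For the truncated linear distance we use the fractional solution from the uniform metric gap example of [9], with a different analysis.

**Lemma 7.** *If $d(i,j)=\min\{|i-j|,M\}$, then $F\ge3-1/M-o(1)$.*

*Proof.* We may assume that $F\le3$. For each $a\in\mathbf L$, let $y_a$ be uniform on $\mathbf L\setminus\{a\}$, and let $x_a=R(y_a)$. Then $x_a\ne a$ almost surely, and $W(y_a,y_b)\le d(a,b)/(h-1)$. Define
$$\psi(s)=\frac2M\max\{2M-1-|s|,\,0\},\qquad\Psi=\sum_{s\in\mathbb Z}\psi(s).$$
Consider the non-negative random variables
$$A=\sum_{a<h}d(x_a,x_{a+1}),\qquad C=\frac1{hM}\sum_{a,b}d(x_a,x_b),\qquad H=\sum_a\psi(x_a-a),$$
where $C$ sums over ordered pairs. By (2),
$$\mathbb EA\le F,\qquad\mathbb EC\le F,\qquad\mathbb EH\le\frac h{h-1}\big(\Psi-\psi(0)\big). \tag{11}$$

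Let $\ell$ be a most frequent label among $x_1,\dots,x_h$. For each $a$, the expected fraction of indices $b$ with $x_b\ne x_a$ is at most $FM/(h-1)$. This fraction is at least $1/2$ whenever $x_a\ne\ell$. Thus $\Pr(x_a\ne\ell)\le6M/(h-1)$.

Let $\mathcal G$ be the event that $x_1=x_h=\ell$, that $2M\le\ell\le h-2M$, and that at most $\sqrt h$ indices have $x_a\ne\ell$. The preceding bound, the distribution of $x_1$ and Markov's inequality show that $\Pr(\mathcal G)=1-o(1)$.

On $\mathcal G$, we have $\sum_a\psi(\ell-a)=\Psi$ and $C\ge(1-h^{-1/2})\frac2M\sum_ad(x_a,\ell)$. Hence
$$A+\frac C{1-h^{-1/2}}+H-\Psi\ \ge\ A+\sum_a\Big(\frac2Md(x_a,\ell)+\psi(x_a-a)-\psi(\ell-a)\Big). \tag{12}$$
We claim that the right side is at least $2$. Since $x_1=x_h=\ell$, the triangle inequality gives $A\ge2\max_ad(x_a,\ell)$. Since $\psi$ is $(2/M)$-Lipschitz, every summand with $|x_a-\ell|\le M$ is non-negative. There are two cases.

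- Suppose that $|x_a-\ell|\le M$ for all $a$. Then the sum is non-negative, and $A\ge2$ because $x_\ell\ne\ell$.
- Otherwise $A\ge2M$. Each summand with $|x_a-\ell|>M$ is at least $2-\psi(\ell-a)$. The sum is therefore at least
$$-\sum_{s\in\mathbb Z}\max\{\psi(s)-2,\,0\}=-\frac2M(M-1)^2\ge-(2M-2).$$

This proves the claim. Now take expectations in (12), using (11) and the non-negativity of $A$, $C$ and $H$ outside $\mathcal G$. We obtain $2F+\Psi-\psi(0)\ge\Psi+2-o(1)$. As $\psi(0)=4-2/M$, the lemma follows. $\square$

**Lemma 8.** *Let $d(i,j)=\min\{(i-j)^2,M\}$, $s=\lceil\sqrt M\rceil$ and $k=\lfloor(h-1)/s\rfloor\ge1$. Then $F\ge(s/M+1/k)^{-1}$.*

*Proof.* Place $k$ tokens on the labels $1,1+s,\dots,1+(k-1)s$. Move the rightmost token $s$ places to the right, one place at a time. Then do the same with each of the other tokens, from right to left. This takes $ks$ steps, and any two tokens are always at least $s$ apart.

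Associate with each configuration the uniform distribution on its tokens, and round all these distributions together. The rounding selects one token in each configuration.

Consecutive distributions have $W\le1/k$. If different tokens are selected in two consecutive configurations, then the selected labels are at distance $M$, because at least one of the two tokens did not move. By (2), this happens with probability at most $F/(kM)$ in each step. So, with probability at least $1-Fs/M$, the same token is selected throughout. In that event, the first and last selected labels differ by $s$ and are at distance $M$.

The first and last distributions differ only in that a mass of $1/k$ lies on label $1$ in one and on label $1+ks$ in the other. They therefore have $W\le M/k$. Applying (2) to this pair gives $M(1-Fs/M)\le FM/k$, which is the claimed inequality. $\square$

Theorem 4 follows from Lemmas 7 and 8 by letting $h\to\infty$.
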